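# Matrix Searching with Partially Ordered Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a known finite poset $P$ indexes the rows of a matrix with $m\ge2$ columns, and write $j(x)$ for the position of the leftmost maximum in row $x$. The matrix is *$P$-monotone* if $j$ is order-preserving, and *totally $P$-monotone* if this remains true whichever columns are deleted. For every $P$ and $m$ we determine, within absolute constant factors, how many entries must be queried in the worst case to find $j$. For $P$-monotone matrices the answer is $\Theta(m\log i(P))$, where $i(P)$ is the number of ideals of $P$. For totally $P$-monotone matrices it is $\Theta(mw+\log Z(P,m))$, where $w$ is the width of $P$ and $Z$ is its order polynomial. The lower bounds hold for randomized algorithms with bounded error. The upper bounds are attained by a deterministic algorithm that, after polynomial-time preprocessing of $P$ and $m$, runs in time linear in $|P|$ and the number of queries.

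**Key Words.** Monotone matrix, Totally monotone matrix, Partial order, Order ideal, Order polynomial, Randomized lower bound.

## 1. Introduction

The maximum problem for an $n\times m$ matrix asks for the position of the leftmost maximum in every row. A matrix is monotone if these positions never move left from one row to the next, and totally monotone if every submatrix is monotone. Aggarwal, Klawe, Moran, Shor, and Wilber [1] proved three tight bounds for this problem. A monotone matrix costs $\Theta(m\log n)$ queries. A totally monotone matrix costs $\Theta(m)$ if it is wide, and $\Theta(m(1+\log(n/m)))$ if it is narrow. Their algorithm has since been extended to partial matrices [4], [12], to multidimensional arrays [2], and to parallel machines [6].

In many applications the rows are only partially ordered. A row may be a state of a dynamic program, described by several parameters, and the best decision may increase with each parameter [17]. The extra structure can change the cost. Knuth's algorithm for optimum search trees [13] uses monotonicity in two indices and pays no logarithmic factor, although it never uses total monotonicity. Gordon and Qiu [8] analyze divide-and-conquer algorithms for one and two state variables. At the other extreme, when $m=2$ the problem is to identify an unknown ideal of a poset $P$. Linial and Saks [14], [15] showed that this takes $\Theta(\log i(P))$ queries.

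We ask what monotonicity and total monotonicity are each worth when the rows form an arbitrary poset. If $P$ has $n$ elements and width $w$, one can split it into $w$ chains [5] and apply [1] to each. For monotone matrices this gives $O(mw\log(1+n/w))$ queries, which can be too large by a factor of $\log n$. We show that the right bounds, for all $P$ and all $m\ge2$, are

$$\Theta(m\log i(P))\qquad\text{and}\qquad\Theta(mw+\log Z(P,m))$$

in the monotone and totally monotone cases, respectively. Here $Z(P,m)$ is the number of order-preserving maps from $P$ to $\{1,\dots,m\}$.

Thus each term in the bounds of [1] measures something different. The factor $\log n$ is the logarithm of the number of antichains, which equals the number of ideals. Total monotonicity replaces it by the size of the largest antichain. The extra cost of a narrow matrix is the information in the output. Our monotone lower bound is not a counting bound, since for fixed $P$ the output has only $O(\log m)$ bits. It holds against randomized algorithms, and we know of no earlier randomized version even for a chain.

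The proofs place the elements of $P$ in the unit interval and count the connected pieces into which $P$ falls at every dyadic scale. A placement with many pieces yields a hard distribution of matrices. If no placement has many pieces, linear programming duality yields a fast algorithm. The use of a convex program in place of an intractable count follows the example of Kahn and Kim [11]. We do not use the theorem of Linial and Saks.

Section 2 defines the problem and the pieces. Section 3 turns pieces into a lower bound for very wide monotone matrices, and Section 4 gives the algorithm. Section 5 derives the two tight bounds. Section 6 applies them to grids and draws a structural consequence for posets.

## 2. The Matrix Problem on a Poset

Let $P$ be a poset with $n\ge1$ elements. Its width $w$ is the size of a largest antichain. An *ideal* is a downward closed subset, possibly empty. We have $i(P)=Z(P,2)\ge2^w$. Subsets of $P$ carry the induced order, and $\log$ denotes the binary logarithm.

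Let $A$ be a real matrix with rows indexed by $P$ and columns $1,\dots,m$, where $m\ge2$. Let $j(x)$ be the least $c$ that maximizes $A(x,c)$. We call $A$ *$P$-monotone* if $x<y$ implies $j(x)\le j(y)$. We call it *totally $P$-monotone* if every nonempty set of its columns forms a $P$-monotone matrix.

For a geometric example, let $P$ be a set of points in $\mathbb R^d$ ordered by coordinatewise dominance. Let $q_1,\dots,q_m$ be the vertices of a polygonal chain that increases in every coordinate, and put $A(x,c)=-\|x-q_c\|^2$. For $c<c'$ the difference $A(x,c')-A(x,c)$ is nondecreasing in $x$. So $A$ is totally $P$-monotone, and $q_{j(x)}$ is a vertex nearest to $x$.

An algorithm knows $P$ and $m$, queries entries of $A$, and outputs $j$. A randomized algorithm must be correct with probability at least $2/3$ on every matrix of the class considered, and we count its queries in the worst case. Running times refer to a unit-cost real RAM with constant-time access to entries. All implied constants are absolute unless stated otherwise.

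We use the following observation twice.

$(*)$ *If two matrices of the class have different answers, then the run on the first queries an entry in which they differ with probability at least $1/3$.*

Indeed, with probability at least $1/3$ the same random bits give the correct answer on both.

LEMMA 2.1. *A randomized algorithm for totally $P$-monotone matrices that makes at most $t$ queries satisfies $t\ge w(m-1)/3$ and $t\ge\frac12\log Z(P,m)$.*

PROOF. Let $X$ be a largest antichain. Every other element is either below some member of $X$ or above some member of $X$, and not both. Make the rows of the first kind strictly decreasing and those of the second kind strictly increasing. If $x<y$, then $x$ is of the first kind or $y$ is of the second. So the matrix is totally $P$-monotone whatever the rows of $X$ contain. Fill these rows with zeros. Raising any entry $(x,c)$ with $x\in X$ and $c\ge2$ changes the answer, so $(*)$ gives the first bound. In particular $t\ge1$.

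For an order-preserving $\varphi:P\to\{1,\dots,m\}$, put $A(x,c)=c$ if $c\le\varphi(x)$ and $A(x,c)=-c$ otherwise. In any set of columns, the maximum of row $x$ lies in the last column not exceeding $\varphi(x)$, or in the first column if there is none. Hence $A$ is totally $P$-monotone and $j=\varphi$. Each query has two possible answers, and some choice of the random bits succeeds for two thirds of the maps $\varphi$. Therefore $\log Z(P,m)\le t+1\le2t$. □

LEMMA 2.2. *If $P_1,\dots,P_m$ are the fibers of an order-preserving map from $P$ to $\{1,\dots,m\}$, then $\sum_b\log i(P_b)\le2\log Z(P,m)$.*

PROOF. Choose an ideal in each $P_b$, send it to $b$, and send the rest of $P_b$ to $b+1$. Different choices give different order-preserving maps $\psi$ into $\{1,\dots,m+1\}$. Such a map is determined by $\min(\psi,m)$ and the ideal $\{x:\psi(x)\le m\}$. So there are at most $Z(P,m)\,i(P)\le Z(P,m)^2$ of them. □

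A *placement* is an order-preserving map $f:P\to[0,1]$. It is *generic* if it is injective and none of its values is a dyadic rational. The placements form a full-dimensional polytope, in which the generic ones are dense.

Fix a generic $f$. An *interval of level $s$* has the form $[a2^{-s},(a+1)2^{-s}]$, where $a$ is an integer with $0\le a<2^s$. Its *slice* is the set of elements that $f$ places in it. The connected components of the comparability graph of that slice are *pieces of level $s$*. We regard pieces of different levels as distinct, even if they have the same elements. Each piece of level $s+1$ lies inside one piece of level $s$.

Let $n_s$ be the number of pieces of level $s$, and define

$$T_r(f)=\sum_{s\ge r}2^{-s}n_s,\qquad T_r=\sup_{f\text{ generic}}T_r(f).$$

For instance, an evenly spaced chain has $T_0(f)=\log n+O(1)$, and an antichain has $T_0(f)=2n$.

LEMMA 2.3. *We have $T_0\le2\log i(P)$. If $2^r\le m$, then $T_r\le2^{2-r}\log Z(P,m)$.*

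PROOF. Fix $f$. Let $V$ be a union of pieces of one slice of level $s$, and put

$$\tau_s(V)=\sum_{s'\ge s}2^{s-s'}\cdot(\text{number of pieces of level }s'\text{ in }V).$$

We show by downward induction on $s$ that $\tau_s(V)\le2\log i(V)$. Both sides are additive over the pieces of $V$, so assume that $V$ is a single piece. For large $s$ it has one element, and both sides equal $2$.

For the induction step, let $X$ and $Y$ be the parts of $V$ in the lower and upper halves of its interval. Put $a=i(X)$ and $b=i(Y)$. Then

$$\tau_s(V)=1+\tfrac12\bigl(\tau_{s+1}(X)+\tau_{s+1}(Y)\bigr)\le\log(2ab).$$

The ideals of $X$, and the unions of $X$ with ideals of $Y$, give $i(V)\ge a+b-1$. Since $a$ and $b$ are not both $1$,

$$(a+b-1)^2-2ab=(a-1)^2+(b-1)^2-1\ge0.$$

This completes the induction. It follows that $T_r(f)\le2^{1-r}\sum_V\log i(V)$, where $V$ runs over the slices of level $r$. Take $r=0$ for the first claim, and apply Lemma 2.2 for the second. □

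## 3. A Randomized Lower Bound for Wide Monotone Matrices

The adversary of [1, Section 3] hides a column of maxima, continues on both sides of it in a fraction of the rows, and lets later maxima override earlier ones. We turn this idea into a distribution that is fixed in advance, and run it independently in every piece.

THEOREM 3.1. *Let $f$ be a generic placement. If $m$ is sufficiently large in terms of $P$ and $f$, then every randomized algorithm for $P$-monotone matrices makes at least $(m-1)T_0(f)/1600$ queries in the worst case.*

PROOF. Choose $r\in\{0,1,2,3\}$ and $K\ge0$ so that

$$\sum_{k=0}^K2^{-(r+4k)}n_{r+4k}\ge T_0(f)/8. \tag{1}$$

The pieces of level $r+4k$ form *generation $k$*. Assume that $m-1\ge100\cdot3^K$.

*The distribution.* Start with the zero matrix, and choose an interval of level $r$ uniformly at random. In row $x$, write $1$ in the first column if $f(x)$ is below the midpoint of that interval, and in the last column otherwise. Declare the pieces of its slice *active*, each with the column range $[1,m]$.

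An active piece $V$ of generation $k<K$, with range $[\alpha,\beta]$ and length $\ell=\beta-\alpha$, is *expanded* as follows. All choices are uniform and independent.

1. Choose an integer $c$ in $[\alpha+\ell/3,\ \beta-\ell/3]$.
2. Divide the interval of $V$ into sixteen equal parts. Choose $\Delta'$ among the lower eight and $\Delta''$ among the upper eight.
3. Write $k+2$ in entry $(x,c)$ for every $x\in V$ such that $f(x)$ lies between the midpoints of $\Delta'$ and $\Delta''$.
4. Among the pieces of generation $k+1$ inside $V$, activate those in $\Delta'$ with range $[\alpha,c]$ and those in $\Delta''$ with range $[c,\beta]$.

Let $A$ be the result of performing all expansions. A child's range is at least a third as long as its parent's, so every length is at least $100$.

*Monotonicity.* The expansions may be performed in any order in which parents precede children. The following properties hold at every stage, by induction.

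- The maximum of every row of an active piece lies in the range of that piece.
- In an active piece that has not been expanded, the rows placed in the lower half of its interval have their maxima at $\alpha$, and the others at $\beta$.
- In an expanded piece, the rows placed below $\Delta'$, in $\Delta'$, between $\Delta'$ and $\Delta''$, in $\Delta''$, and above $\Delta''$ have their maxima in $\{\alpha\}$, $[\alpha,c]$, $\{c\}$, $[c,\beta]$, and $\{\beta\}$, respectively.

Let $x<y$, so that $f(x)<f(y)$. If $x$ and $y$ lie in one slice, they lie in one piece. So if no active piece contains both, then $x$ is placed below the initial interval or $y$ is placed above it. In that case $j(x)=1$ or $j(y)=m$.

Otherwise let $V$ be the last active piece containing both. If $V$ has not been expanded, the second property gives $j(x)\le j(y)$. If it has, then $x$ and $y$ are neither both in $\Delta'$ nor both in $\Delta''$, and the third property gives the same conclusion. Hence the matrix is $P$-monotone at every stage.

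The same argument shows that it stays $P$-monotone if all rows of one unexpanded active piece receive the value $K+2$ in a common column strictly inside its range. This modification changes the answer.

*The cost of one piece.* Charge a query in row $x$ of $A$ to the last active piece that contains $x$, if there is one. Fix a piece $V$. Condition on its being active, and on all choices except those made by $V$ and its descendants. This fixes its range $[\alpha,\beta]$ and length $\ell$. It also fixes the matrix $A_V$ obtained by omitting the expansions of $V$ and its descendants. We claim that the expected charge to $V$ is at least $\ell/200$.

Run the algorithm on $A_V$. Let $Y$ be the number of columns strictly between $\alpha$ and $\beta$ in which it queries a row of $V$. By $(*)$ and the modification above, $\mathbf EY\ge(\ell-1)/3$. Put $h=\lfloor\ell/14\rfloor$, and let $R$ consist of the first $\min(Y,h)$ distinct entries that this run queries in the rows of $V$. Since $Y\le\ell-1$, we have $\min(Y,h)\ge hY/(\ell-1)$. Thus $\mathbf E|R|\ge h/3$. The set $R$ is independent of the omitted choices.

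Consider a fixed entry in a row $x\in V$. The piece that contains $x$ and lies $d$ generations below $V$ is active with probability $8^{-d}$. If it is active, its range has length at least $3^{-d}\ell$, so it chooses any given column with probability at most $4\cdot3^d/\ell$. The omitted expansions therefore write in this entry with probability at most

$$\frac4\ell\sum_{d\ge0}\Bigl(\frac38\Bigr)^d<\frac7\ell.$$

So with probability at least $1/2$ they write in no member of $R$. The matrices $A$ and $A_V$ differ only in rows of $V$. In this event, therefore, the run on $A$ with the same random bits also queries every member of $R$.

The row of a given member of $R$ belongs to an active child of $V$ with probability at most $1/8$. Hence each member of $R$ is queried and charged to $V$ with probability at least $3/8$. The expected charge is at least $h/8\ge\ell/200$, as claimed.

*The total cost.* Give inactive pieces length zero. Given its parent's range, a child is activated with probability $1/8$. By the symmetry of step 1, it then receives half of its parent's length on average. So a piece of level $s=r+4k$ has expected length $2^{-s}(m-1)$. Summing the charges and using (1) proves the theorem. □

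## 4. An Algorithm for Both Classes of Matrices

We use three known results.

FACT 1 [1]. The maximum problem for a totally monotone $s\times m$ matrix can be solved in $O(s+m)$ time.

FACT 2 [7]. Given positive rationals $p_1,\dots,p_k$ with sum at most $1$, one can construct in polynomial time a full binary tree whose $h$th leaf from the left has depth at most $\log(1/p_h)+2$ for every $h$.

FACT 3 [9, Chapter 6]. Suppose that a linear program has a finite optimum, constraints of polynomial encoding length, and a polynomial-time separation algorithm. Then one can find in polynomial time an optimal dual solution whose number of nonzero multipliers is at most the number of primal variables.

The algorithm treats the chains of a Dilworth partition one after another. On each chain it guesses a few maxima from the chains already solved, corrects the guesses, and fills in the other rows by divide and conquer.

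Correcting a guess needs care. A row of a monotone matrix can look arbitrary away from its maximum, so a local search may be drawn in the wrong direction. The remedy is to search symmetrically. The resulting bound has the form familiar from algorithms with predictions [18].

LEMMA 4.1. *Let $x_1<\dots<x_s$ be rows of a $P$-monotone matrix, and let $p_1,\dots,p_s\in\{1,\dots,m\}$ be given. Put $\varepsilon_i=|p_i-j(x_i)|$. All the $j(x_i)$ can be found with $O(m+\sum_i\varepsilon_i)$ queries and $O(s+m+\sum_i\varepsilon_i)$ time.*

PROOF. Write $j_i=j(x_i)$. Row $i$ has a radius $\rho_i$ and a window $W_i=[p_i-\rho_i,p_i+\rho_i]\cap[1,m]$. Let $b_i$ be the position of its leftmost maximum within $W_i$. As sentinels, put $b_0=p_0=j_0=1$, $b_{s+1}=p_{s+1}=j_{s+1}=m$, and $\varepsilon_0=\varepsilon_{s+1}=0$.

*CORRECT*
  $\rho_i\leftarrow0$ and $b_i\leftarrow p_i$ for $1\le i\le s$
  **while** some $i\in[1,s]$ has $b_{i-1}\notin W_i$ or $b_{i+1}\notin W_i$ **do**
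    $\rho_i\leftarrow\rho_i+1$; update $b_i$
  **return** $(b_1,\dots,b_s)$

If $j_i\in W_i$, then $b_i=j_i$. Otherwise $|b_i-p_i|\le\rho_i<\varepsilon_i$. So $|b_i-p_i|\le\varepsilon_i$ at all times. For $h=i\pm1$ it follows that

$$|b_h-p_i|\le2\varepsilon_h+\varepsilon_i+|j_h-j_i|.$$

The radius $\rho_i$ grows only when it is smaller than one of these two distances. The final radii therefore sum to at most $5\sum_i\varepsilon_i+2m$. A window of radius zero needs no query, and each increment needs at most three. An increment affects the loop condition only at $i-1$, $i$, and $i+1$, so a work list gives the time bound.

Suppose that $b_i<j_i$ at termination, and take the largest such $i$. Then $b_i<j_i\le j_{i+1}\le b_{i+1}$. Both $b_i$ and $b_{i+1}$ lie in $W_i$, so $j_i\in W_i$ and $b_i=j_i$, a contradiction. The case $b_i>j_i$ is symmetric. □

We next decide which rows to guess, and from which other rows. The decision depends on a parameter $r$. We take $r=0$ for $P$-monotone matrices and $r=\lfloor\log m\rfloor\ge1$ for totally $P$-monotone ones. Put $\theta=2^{-r}$.

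Adjoin a least element $\bot$ and a greatest element $\top$ to $P$, obtaining $\hat P$. Set $j(\bot)=1$ and $j(\top)=m$, and set $f(\bot)=0$ and $f(\top)=1$ for every placement $f$. Partition $P$ into chains $C_1,\dots,C_w$, which can be done in polynomial time by bipartite matching. Put

$$K_k=\{\bot,\top\}\cup C_1\cup\dots\cup C_{k-1}.$$

A *gap* of $C_k$ is a pair $g=(g^-,g^+)$ of consecutive elements of $C_k\cup\{\bot,\top\}$. There are $n+w$ gaps in all. Under a placement $f$, an edge $xy$ of the comparability graph of $\hat P$ has length $|f(x)-f(y)|$. We write $|g|$ for the length of a gap and $|\gamma|$ for the length of a path. The gaps of each chain have total length $1$.

An *option* for a gap $g$ of $C_k$ is a pair $(d,\gamma)$. Here $d$ is an integer between $0$ and $d_{\max}=\lceil\log(n+w)\rceil$, and $\gamma$ is a simple path, possibly without edges, from $g^-$ to an element of $K_k$. If $r>0$, we also allow $\gamma$ to be a special symbol $\star$, with $|\star|=\theta$. The *cost* of the option is

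$$d\,|g|+2^{-d}|\gamma|,$$

which is an affine function on the polytope of placements. Informally, $d$ is the depth of the gap in a search tree, and the gap pays a share $2^{-d}$ of the cost of finding the root of that tree. A path supplies a guess for the root, while $\star$ calls for Fact 1. Define

$$\Lambda_r=\max_f\ \sum_g\ (\text{least cost under }f\text{ of an option for }g).$$

THEOREM 4.2. *After preprocessing in time polynomial in $n$ and $\log m$, the maximum problem can be solved deterministically with $O(m(w+\Lambda_r))$ queries and $O(n+m(w+\Lambda_r))$ time. This holds with $r=0$ for $P$-monotone matrices, and with $r=\lfloor\log m\rfloor$ for totally $P$-monotone matrices.*

PROOF. *Preprocessing.* The number $\Lambda_r$ is the maximum of $\sum_g z_g$, subject to the conditions that $f$ is a placement and that $z_g$ is at most the cost of every option for $g$. This linear program has at most $3n$ variables, and its constraints can be separated by computing shortest paths. Apply Fact 3.

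The multipliers of the options for any one gap sum to $1$, so they form a probability distribution. At most $3n$ options have positive probability. By duality,

$$\sum_g(\text{expected cost of the option for }g)\le\Lambda_r\quad\text{under every placement}. \tag{2}$$

An option $(d,\gamma)$ of probability $\pi$ has *weight* $\pi2^{-d}$. The *mass* $\mu_g\le1$ of a gap is the total weight of its options. If $d_g$ is the expected value of $d$, then $2^{-d_g}\le\mu_g$ by convexity.

Group the gaps of each chain, from the bottom, into *runs*, closing a run as soon as its mass reaches $1$. Every run has mass less than $2$, and only the last can have mass less than $1$. The top element of each run other than the last is an *anchor*. It is *starred* if the options in its run that use $\star$ have total weight at least $\frac12$. For an unstarred anchor, the options in its run that use paths have total weight at least $\frac12$.

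For each run, apply Fact 2 to the numbers $2^{-\lceil d_g\rceil-1}$. This gives a tree whose leaves are the gaps of the run, with $g$ at depth at most $d_g+4$. Each internal node spans the gaps between two elements $y<y'$, and its two children meet at an element $x$ with $y<x<y'$.

*The search.* For $k=1,\dots,w$, perform the following steps on $C_k$.

1. Solve the starred anchors by Fact 1. There are none when $r=0$.
2. For each unstarred anchor $x$, form the weighted mean of $j(y)$ over the options in its run that use paths, where $y\in K_k$ is the end of the path. Let $p(x)$ be a nearest integer. Solve these anchors by *CORRECT*, with guesses $p(x)$.
3. Traverse the tree of each run from the root. At a node with elements $y<x<y'$, set $j(x)=j(y)$ if $j(y)=j(y')$. Otherwise scan row $x$ from column $j(y)$ to column $j(y')$.

Each step finds the correct maxima.

*The cost.* Use the placement $f=(j-1)/(m-1)$ defined by the true answer. Let $\lambda_k$ be the contribution of the gaps of $C_k$ to the left side of (2).

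Each starred anchor contributes at least $\theta/2$ to $\lambda_k$, and $1/\theta\le m$. So there are at most $2m\lambda_k$ starred anchors, and step 1 costs $O(m(1+\lambda_k))$.

Let $x$ be an unstarred anchor whose run has total length $L$. If an option in the run uses a path $\gamma$ ending at $y$, then

$$|j(y)-j(x)|\le(m-1)(|\gamma|+L).$$

Rounding the mean at most doubles its distance from the integer $j(x)$. The weights in each mean sum to at least $\frac12$, and the lengths of the runs sum to $1$. Therefore

$$\sum_x|p(x)-j(x)|\le2m(2\lambda_k+1).$$

By Lemma 4.1, step 2 makes $O(m(1+\lambda_k))$ queries.

In step 3 a node makes at most $2(j(y')-j(y))$ queries. Distribute these among the gaps below the node in proportion to their lengths. The total is at most

$$2m\sum_g(d_g+4)|g|\le2m(\lambda_k+4),$$

where $g$ runs over the gaps of $C_k$.

Summing over $k$ and using (2) gives the query bound. Beyond time proportional to this bound, the search spends constant time per row and per option of positive probability. □

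It remains to compare $\Lambda_r$ with the number of pieces. The next lemma uses the packing argument known from the analysis of greedy Steiner trees [10].

LEMMA 4.3. *Let $z_0,\dots,z_k$ be distinct points of a metric space, and let $\delta_h$ be the distance from $z_h$ to $\{z_0,\dots,z_{h-1}\}$. If a spanning tree on these points has edge lengths $\ell_1,\dots,\ell_k$, then*

$$\prod_{h=1}^k\delta_h\le(2e)^k\prod_{h=1}^k\ell_h.$$

PROOF. Fix $\varepsilon>0$. The point $z_0$ and the points $z_h$ with $\delta_h>\varepsilon$ are at pairwise distances greater than $\varepsilon$. Delete the tree edges of length at least $\varepsilon/2$. A remaining subtree that contains $q\ge2$ of these points has length at least $q\varepsilon/2$, as one sees by walking around it. Hence

$$\#\{h:\delta_h>\varepsilon\}\le\sum_h\min(1,2\ell_h/\varepsilon).$$

Integrate against $d\varepsilon/\varepsilon$ from a sufficiently small $\eta>0$ to infinity. This gives $\sum_h\ln(\delta_h/\eta)\le\sum_h(\ln(2\ell_h/\eta)+1)$, and the terms in $\eta$ cancel. □

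THEOREM 4.4. $\Lambda_r\le T_r+11w$.

PROOF. The function maximized in the definition of $\Lambda_r$ is continuous, so it suffices to bound it at a generic $f$.

For a gap $g$ of $C_k$, let $D_g$ be the smaller of $\theta$ and the distance from $g^-$ to $K_k$. Some permitted $\gamma$ has length $D_g$. (When $r=0$, the distance to $\bot$ is at most $1=\theta$.) Write $\log^+a=\log\max(1,a)$, and take $d=\min(d_{\max},\lceil\log^+(D_g/|g|)\rceil)$. This option costs at most

$$|g|\bigl(\log^+(D_g/|g|)+2\bigr)+\frac1{n+w}.$$

The sum over all gaps is at most $E+3w$, where $E=\sum_g|g|\log^+(D_g/|g|)$. We show that $E\le T_r(f)+8w$.

Choose $u\in[0,1]$ uniformly. Almost surely it is neither a dyadic rational nor a value of $f$. Let $g_k$ be the gap of $C_k$ with $f(g_k^-)<u<f(g_k^+)$. Then

$$E=\mathbf E\sum_k\log^+(D_{g_k}/|g_k|). \tag{3}$$

Let $V_s$ be the slice of level $s$ whose interval contains $u$. Let $q(u)$ be the total number of pieces in $V_r,V_{r+1},\dots$, so that $\mathbf E\,q(u)=T_r(f)$. Let $\sigma_k$ be the number of these slices that meet $C_k$. The interval of level $r+\sigma_k$ around $u$ contains no element of $C_k$, and so

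$$|g_k|\ge\theta2^{-\sigma_k}. \tag{4}$$

If $\sigma_k=0$, the $k$th term of (3) vanishes. Let $S$ be the set of the other indices.

Enlarge the comparability graph of $\hat P$ as follows. Join a new vertex $z_0$ to every element by an edge of length $\theta$. For $k\in S$, join a new vertex $z_k$ to the two ends of $g_k$ by edges of lengths $|u-f(g_k^\pm)|$, and let $a_k$ be the smaller of these lengths. The vertices $z_k$ with $k\in S$ create no shortcuts between elements of $\hat P$.

Let $\delta_k$ be the distance from $z_k$ to $\{z_0\}\cup\{z_l:l\in S,\ l<k\}$. A path realizing this distance leaves $z_k$ through an end of $g_k$. Either it visits $z_0$, and then has length at least $\theta$, or it visits an end of some $g_l$ with $l<k$, which lies in $K_k$. In both cases $D_{g_k}\le|g_k|+\delta_k$. Since $a_k\le\min(\delta_k,|g_k|)$, we obtain

$$\log^+(D_{g_k}/|g_k|)\le\log(2\delta_k/a_k). \tag{5}$$

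We now build a spanning tree on the new vertices. For $s\ge r$, let $G_s$ be the graph on those $z_k$ for which $C_k$ meets $V_s$. In it, $z_k$ and $z_l$ are adjacent if there are comparable elements $x\in C_k\cap V_s$ and $y\in C_l\cap V_s$. The distance between two such vertices is at most

$$|u-f(x)|+|f(x)-f(y)|+|f(y)-u|\le2^{1-s}.$$

The components of $G_s$ correspond to the pieces of $V_s$, and $G_{s+1}$ is a subgraph of $G_s$. Working from large $s$ downward, choose maximal spanning forests $F_s$ of $G_s$ with $F_{s+1}\subseteq F_s$. Complete $F_r$ to a tree by joining $z_0$ to one vertex of each component. These last edges have length at most $2\theta$, because $a_k\le\theta$ for $k\in S$.

An edge of the tree that belongs to exactly $\nu\ge0$ of the forests has length at most $4\theta2^{-\nu}$. The sum of $\nu$ over all edges is

$$\sum_{s\ge r}(\text{number of edges of }F_s)=\sum_{k\in S}\sigma_k-q(u).$$

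Lemma 4.3 and (4) now give

$$\prod_{k\in S}\delta_k\le(8e)^{|S|}\,2^{q(u)}\prod_{k\in S}|g_k|.$$

Define $a_k$ in the same way for $k\notin S$. By (5), the sum inside the expectation in (3) is at most

$$q(u)+w\log(8e)+\sum_{k=1}^w\log(2|g_k|/a_k).$$

Given $g_k$, the ratio $a_k/|g_k|$ is uniform on $(0,\frac12)$. So each term of the last sum has expectation $\log(4e)$. Thus $E\le T_r(f)+w\log(32e^2)\le T_r(f)+8w$. □

## 5. Tight Bounds for Monotone and Totally Monotone Matrices

THEOREM 5.1. *For every nonempty finite poset $P$ and every $m\ge2$, the maximum problem for $P$-monotone matrices has deterministic and randomized query complexity $\Theta(m\log i(P))$. After polynomial-time preprocessing it can be solved deterministically in $O(n+m\log i(P))$ time.*

PROOF. *The upper bound.* Theorem 4.4 and Lemma 2.3 give $\Lambda_0\le2\log i(P)+11w$. Since $w\le\log i(P)$, the bounds follow from Theorem 4.2.

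*The lower bound.* For $m=2$, Theorems 4.2 and 4.4 give an algorithm with $O(T_0+w)$ queries. By Lemma 2.1 it makes at least $\frac12\log i(P)$ queries. Hence

$$\log i(P)=O(T_0+w). \tag{6}$$

Apply Theorem 3.1 to a placement with $T_0(f)\ge T_0/2$, and combine it with Lemma 2.1 and (6). This proves the lower bound $\Omega(m\log i(P))$, with an absolute constant, for all $m$ beyond a threshold that depends on $P$.

Now let $m\ge2$ be arbitrary, and suppose that a randomized algorithm makes at most $t$ queries. We build from it an algorithm for $km$ columns, for any $k\ge2$.

Group the columns into $m$ consecutive blocks of size $k$, and let $B(x,b)$ be the maximum of row $x$ in block $b$. The leftmost maximum of row $x$ of $B$ is in the block containing $j(x)$, so $B$ is $P$-monotone. Solve $B$ with $kt$ queries, and stop if the output is not order-preserving.

Otherwise let $P_b$ be the set of rows assigned to block $b$. Solve these rows within that block by the upper bound just proved, stopping if its allowance of $O(k\log i(P_b))$ queries is exceeded. The result is correct whenever the answer for $B$ was correct. By Lemmas 2.2 and 2.1, the total number of queries is

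$$kt+O(k\log Z(P,m))=O(kt).$$

For large $k$ this must be $\Omega(km\log i(P))$. Therefore $t=\Omega(m\log i(P))$. □

THEOREM 5.2. *For every nonempty finite poset $P$ and every $m\ge2$, the maximum problem for totally $P$-monotone matrices has deterministic and randomized query complexity $\Theta(mw+\log Z(P,m))$. After polynomial-time preprocessing it can be solved deterministically in $O(n+mw+\log Z(P,m))$ time.*

PROOF. The lower bound is Lemma 2.1. For the upper bound take $r=\lfloor\log m\rfloor$. Theorem 4.4 and Lemma 2.3 give

$$\Lambda_r\le\frac8m\log Z(P,m)+11w,$$

and Theorem 4.2 applies. □

Counting maps separately on each chain shows that $\log Z(P,m)\le n+mw$. So when $m\ge n/w$, it is optimal to apply [1] to each chain of a Dilworth partition of a totally $P$-monotone matrix. In this range, total monotonicity saves a factor of $\Theta((\log i(P))/w)$ in the number of queries.

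Without total monotonicity, treating the chains separately can be wasteful. Let $P$ consist of $2^w$ antichains of size $w$, each entirely below the next. Separate treatment costs $\Theta(mw^2)$ queries, whereas Theorem 5.1 gives $\Theta(mw)$.

## 6. Applications

### 6.1. States with Several Parameters

A dynamic program whose best decision increases with each of several state variables has rows ordered as a grid.

COROLLARY 6.1. *Let $P$ be the product of chains of sizes $a\le b$. The query complexity of the maximum problem is*

$$\Theta\Bigl(ma\log\Bigl(1+\frac ba\Bigr)\Bigr)\qquad\text{and}\qquad\Theta\Bigl(ma\log\Bigl(2+\frac b{a+m}\Bigr)\Bigr)$$

*for $P$-monotone and totally $P$-monotone matrices, respectively.*

PROOF. Here $w=a$ and $i(P)=\binom{a+b}a$, which gives the first bound. The number $Z(P,m)$ counts plane partitions in an $a\times b\times(m-1)$ box. MacMahon's product formula [16] gives

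$$\ln Z(P,m)=\sum_{s=1}^{a+b-1}\min(s,a,a+b-s)\,\ln\Bigl(1+\frac{m-1}s\Bigr).$$

The terms with $s\le a$ or $s>b$ number at most $2a$, and each is at most $m$. Those with $a<s\le a+m$ sum to at most $a\ln\binom{2m}m=O(am)$. Each remaining term is $\Theta(am/s)$. Summing these and applying Theorem 5.2 gives the second bound. □

The case $a=1$ contains all three bounds of [1]. For $a=b$ the two bounds coincide, so total monotonicity saves at most a constant factor.

The same is true for a product of $d\ge2$ chains of size $N$, with constants depending on $d$. An ideal is determined by its $N^{d-2}$ two-dimensional sections, so $\log i(P)\le2N^{d-1}$. Some level of the grid has at least $N^{d-1}/d$ elements, so $w\ge N^{d-1}/d$. Both problems therefore cost $\Theta(mN^{d-1})$ queries.

### 6.2. Series-Parallel Extensions

A poset is *series-parallel* if it can be built from single elements by taking disjoint unions and by putting one poset entirely below another. An *extension* of $P$ is an order on the same elements that contains all relations of $P$. It has at most as many ideals as $P$.

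Cardinal *et al.* [3] showed that every poset has a layered extension that nearly preserves the logarithm of its number of linear extensions. The pieces give a statement of the same kind for ideals. It explains why a recursive lower bound can be tight for posets with no visible recursive structure.

COROLLARY 6.2. *There is an absolute constant $c>0$ such that every finite poset $P$ has a series-parallel extension $Q$ with $i(Q)\ge i(P)^c$.*

PROOF. Fix a generic $f$, and order every piece recursively. Take the disjoint union of the pieces in its lower half, and put it entirely below the disjoint union of the pieces in its upper half. The disjoint union of the pieces of level $0$ is then a series-parallel extension $Q_f$.

The proof of Lemma 2.3 uses only two counting rules: ideal counts multiply over pieces, and $i(V)\ge a+b-1$. Both hold in $Q_f$, so $\log i(Q_f)\ge T_0(f)/2$.

A second series-parallel extension keeps a largest antichain, with a linear extension of the lower elements below it and one of the upper elements above it. This has at least $2^w$ ideals. Choose $f$ with $T_0(f)\ge T_0/2$. By (6), one of the two extensions has $\log i(Q)=\Omega(\log i(P))$. □
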